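# Testing optimal investments for risk- and ambiguity-averse preferences: universality and hardness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that an investor's portfolios are observed in finitely many complete markets on a finite state space. We ask whether they are optimal for some robust utility functional with a concave utility function. For expected utility, and for maxmin utility with two states, this is decided by linear inequalities in the logarithms of prices. We show that no such test exists beyond these cases. For maxmin utility with three or more states, and for variational preferences with two or more states, the problem is complete for the existential theory of the reals. Moreover, every compact semialgebraic set occurs, after rescaling, as a section of the set of consistent prices. With exactly three and two states, respectively, the problem remains NP-hard when all prices and payoffs may be in error by any prescribed factor.

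**Key words:** Ambiguity, convex risk measures, optimal investments, revealed preference, existential theory of the reals

## 1 Introduction

A standard description of an investor who dislikes both risk and model uncertainty is the functional

$$X\longmapsto\inf_Q\big(E_Q[\,U(X)\,]+\gamma(Q)\big),\tag{1}$$

where $U$ is a concave utility function and $\gamma$ is a penalty function. These are the variational preferences of Maccheroni, Marinacci and Rustichini [18]. If $\gamma$ takes only the values $0$ and $+\infty$, one obtains the maxmin, or coherent, preferences of Gilboa and Schmeidler [14]. Schied [23] developed the duality theory of optimal investment for (1). He showed in particular that an optimal strategy forms a saddlepoint with a worst-case measure, which depends on the market and on the initial capital.

In any single market, the investor therefore looks like an expected utility maximizer. The empirical content of (1) lies in how the worst-case measures of different markets fit together. Our goal is to understand this content: which finite lists of markets and portfolios can be explained by one pair $(U,\gamma)$?

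For general preferences, the corresponding question is answered by Afriat's theorem [2]. For risk-averse expected utility it was settled by Green and Srivastava [15] and Kübler, Selden and Wei [17], and with an unknown prior by Echenique and Saito [13]. The conditions for expected utility are linear in the logarithms of prices. Chambers, Echenique and Saito [7] characterized maxmin and variational preferences under risk neutrality, and risk-averse maxmin preferences with two states. The survey [12, Section 4.3] describes the restriction to two states as a major limitation and asks for more general results.

Several partial answers are available. Bayer *et al.* [4] give nonlinear inequalities of Afriat type for variational preferences. The method of Polisson, Quah and Renou [21] reduces tests of many models to finite systems, which need not be tractable. Demuynck and Staner [10] obtain a test for ambiguity-averse Choquet expected utility that is efficient when there are few states. Dembo *et al.* [9] analyze the three-state experiment of Ahn *et al.* [3] by means of a dominance condition and a one-parameter specification of ambiguity.

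We show that the general problem is as complicated as the solution of arbitrary polynomial inequalities. Our results apply to maxmin preferences from three states on and to variational preferences from two states on, so they begin exactly where the known linear characterizations end. They are a completeness theorem for the existential theory of the reals, a universality theorem for the set of consistent prices, and an NP-hardness theorem that tolerates arbitrarily large multiplicative errors. The universality theorem excludes an extension of the axioms in [7, 13] without any hypothesis from complexity theory.

NP-hardness is known for other revealed preference problems, such as weak separability [8, 11] and probabilistic sophistication with binary comparisons [24]. The model for our universality theorem is Mnëv's theorem on point configurations [20]. Two algebraic devices are borrowed from the literature on real feasibility problems: confining the unknowns to a very short interval, as in [19], and passing to strict inequalities by repeated squaring, as in [22]. Our contribution is the encoding of such systems by optimal portfolios on two or three states.

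The results are stated in Section 2. Section 3 contains examples, including shortfall risk and divergence penalties. All proofs are in Section 4.

## 2 Statement of main results

Let $\Omega=\{1,\dots,S\}$. An *observation* is a pair $(p,x)$ of vectors in $(0,\infty)^S$. It records that the payoff $x$ was chosen in a complete one-period market whose martingale measure is proportional to $p$. A *data set* is a finite list $(p^k,x^k)_{k\le K}$ of observations.

An *investor* is a pair $(U,\gamma)$. Here $U:(0,\infty)\to\mathbb R$ is concave and strictly increasing, and $\gamma$ maps probability vectors to $[0,\infty]$ with $\inf\gamma=0$. We write

$$I(v):=\inf_Q\big(Q\cdot v+\gamma(Q)\big),\qquad v\in\mathbb R^S,$$

and apply $U$ to vectors coordinatewise. The investor is *coherent* if $\gamma$ takes only the values $0$ and $\infty$.

We call $U$ *regular* if it is strictly concave, continuously differentiable, and satisfies $U'(0+)=\infty$ and $U'(\infty-)=0$. The investor is *regular* if, in addition, $\gamma$ is convex, lower semicontinuous, and finite only on measures with full support. Regular investors satisfy the hypotheses of [23, Theorems 2.4 and 2.6].

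**Definition 2.1** An investor *rationalizes* the data if $I(U(z))\le I(U(x^k))$ for all $k$ and all $z\in(0,\infty)^S$ with $p^k\cdot z\le p^k\cdot x^k$.

Given $U$ and supergradients $m^k_s\in\partial U(x^k_s)$, put $u^k:=U(x^k)$, and let $Q^k$ be the probability vector proportional to $(p^k_s/m^k_s)_s$. The next proposition is the finite form of the saddlepoint property. It is essentially known; compare [4].

**Proposition 2.2** *Given $U$, there is a $\gamma$ such that $(U,\gamma)$ rationalizes the data if and only if there are supergradients $m^k_s$ and real numbers $\gamma_k$ with*

$$Q^k\cdot u^k+\gamma_k\le Q^l\cdot u^k+\gamma_l\qquad\text{for all }k\ne l.\tag{2}$$

*The coherent case corresponds to $\gamma_1=\dots=\gamma_K=0$. If $U$ is regular, the investor can be chosen regular.*

From now on, $S$ is fixed and we are in one of the following two cases.

- **(V)** $S\ge2$, and all investors are admitted.
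- **(C)** $S\ge3$, and only coherent investors are admitted.

The words "investor" and "rationalizable" refer to the case under consideration.

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the real solvability of a finite system of polynomial equations and inequalities with integer coefficients. It contains NP and is contained in PSPACE [6].

**Theorem 2.3** *In both cases, deciding whether a data set with rational entries is rationalizable is $\exists\mathbb R$-complete. The same is true for rationalizability by a regular investor.*

The next theorem describes the restrictions that the theory can place on prices.

**Theorem 2.4** *Let $E\subset[0,1]^n$ be compact and semialgebraic. In both cases there are $\varepsilon>0$ and data sets $\mathcal D(a)$, $a\in[0,1]^n$, with the following properties.*

(a) *The payoffs do not depend on $a$. Each price is either constant or a constant multiple of one of the numbers $1+\varepsilon a_h$.*

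(b) *$\mathcal D(a)$ is rationalizable if and only if $a\in E$.*

(c) *For Lebesgue-almost every $a\in E$, it is rationalized by a regular investor.*

**Corollary 2.5** *In both cases there are payoffs $x^1,\dots,x^K$ for which the set of rationalizable log prices $(\log p^k_s)_{k,s}$ is neither convex nor a finite union of polyhedra.*

For given payoffs, the axioms in [7, 13, 17] for risk-averse investors bound certain products of price ratios by one. Any axiom of this form defines a convex set of log prices. Hence no such axiom characterizes (V) or (C). Neither does a finite disjunction of finite linear systems in log prices and auxiliary variables.

One might suspect that the difficulty comes from insisting on an exact fit. Our last result shows otherwise. Call two data sets *$\Lambda$-close* if corresponding prices and payoffs differ by a factor in $[1/\Lambda,\Lambda]$.

**Theorem 2.6** *Consider* (V) *with $S=2$ or* (C) *with $S=3$. From a 3-SAT formula and an integer $\Lambda\ge1$, written in binary, one can compute in polynomial time a rational data set $\mathcal D$ such that:*

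(a) *if the formula is satisfiable, a regular investor rationalizes $\mathcal D$;*

(b) *if it is not, no data set that is $\Lambda$-close to $\mathcal D$ is rationalizable.*

**Remark 2.7** Unless P = NP, no polynomial-time test separates exactly optimal behavior from behavior that cannot be repaired within a factor $\Lambda$. Unless NP = coNP, even such gross violations do not always have short, efficiently checkable certificates. These are worst-case statements. The data in Theorem 2.6 range over many orders of magnitude, and we make no claim about typical experimental data.

## 3 Examples and Counterexamples

**Example 3.1 (Both kinds of aversion are needed)** Suppose that $U$ is known and differentiable, as under risk neutrality. Then $u^k$ and $Q^k$ are known, and (2) is a linear system in the $\gamma_k$.

Suppose instead that $U$ is unknown but there is a single prior $Q$. The conditions become $Q_sm^k_s=\lambda_kp^k_s$ for some $\lambda_k>0$, together with $m^k_s\le m^l_t$ whenever $x^k_s>x^l_t$. They are linear in logarithms [13]. Entropic penalties add no further data sets, since they amount to expected utility with the function $-e^{-\theta U}$; see [23, Example 3.3].

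In the general problem, the values and the slopes of $U$ both enter (2). Our proofs exploit this interaction.

**Example 3.2 (Shortfall risk and divergences)** Let $S=2$ and $\mathbb P=(\frac12,\frac12)$. The data constructed for Theorems 2.3 and 2.4 satisfy $x^k_1>x^k_2$, and the solutions of (2) constructed for them satisfy $Q^k_1<\frac12$. Normalize $\min_k\gamma_k=0$. Then

$$I(v)=\min_k\big(Q^k_1\max(v_1,v_2)+Q^k_2\min(v_1,v_2)+\gamma_k\big)$$

is concave. It lies below $\min_k(Q^k\cdot v+\gamma_k)$ and agrees with it at each $u^k$, so it also rationalizes the data.

The minimal penalty $\gamma$ of $I$ is symmetric. It is therefore the divergence $\mathbb E[\,g(dQ/d\mathbb P)\,]$ with $g(z)=\gamma(z/2,1-z/2)$ for $z\le2$ and $g=\infty$ otherwise. Moreover, $I(v)\ge0$ if and only if $\mathbb E[\,\ell(-v)\,]\le0$, where

$$\ell(z)=z\quad(z\le0),\qquad \ell(z)=\max_k\frac{Q^k_2z-\gamma_k}{Q^k_1}\quad(z\ge0).$$

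This $\ell$ is convex and increasing, so $-I$ is a shortfall risk measure. Thus $\exists\mathbb R$-hardness and universality hold within each of the classes in [23, Examples 3.6 and 3.8], with a fair coin as reference model.

**Example 3.3 (Sets of consistent prices)** By Theorem 2.4, the consistent prices along a line segment can have any finite number of components. In a plane they can form a circle. They can also reduce to the single point $a=2^{-1/3}$ while all constants in $\mathcal D(a)$ are rational, since the construction preserves rationality of coefficients.

## 4 Proofs

**Proof of Proposition 2.2:** Suppose that $(U,\gamma)$ rationalizes the data, and fix $k$. The convex set of all $v$ with $v\le U(z)$ for some affordable $z$ is disjoint from the open convex set $\{I>I(u^k)\}$. Since the first set is closed downwards, they are separated by a probability vector $Q$. The separating hyperplane contains $u^k$.

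Hence $x^k$ maximizes $Q\cdot U(z)$ on the budget set. By the Kuhn–Tucker theorem, it maximizes $Q\cdot U(z)-\lambda p^k\cdot z$ on $(0,\infty)^S$ for some $\lambda\ge0$. Strict monotonicity gives $\lambda>0$. It follows that $Q_s>0$ and $m^k_s:=\lambda p^k_s/Q_s\in\partial U(x^k_s)$. Thus $Q=Q^k$.

Now apply the separation inequality to $v+(I(u^k)-I(v)+\eta)\mathbf 1$ and let $\eta\downarrow0$. This gives

$$I(v)\le Q^k\cdot v+\gamma_k\quad\text{for all }v,\qquad\text{where }\gamma_k:=I(u^k)-Q^k\cdot u^k,$$

and (2) follows. If $I$ is positively homogeneous, the choices $v=0$ and $v=2u^k$ show that $\gamma_k=0$.

Conversely, assume (2) and normalize $\min_k\gamma_k=0$. Let $\gamma(Q)$ be the minimum of $\sum_k\lambda_k\gamma_k$ over all representations of $Q$ as a convex combination $\sum_k\lambda_kQ^k$, with $\min\emptyset=\infty$. This $\gamma$ has the properties required of a regular investor, and $I(v)=\min_k(Q^k\cdot v+\gamma_k)$. For affordable $z$, the supergradient inequality and (2) yield

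$$I(U(z))\le Q^k\cdot U(z)+\gamma_k\le Q^k\cdot u^k+\gamma_k=I(u^k).\qquad\square$$

**Lemma 4.1** *Suppose that, for some $U$ and every choice of supergradients,* (2) *can be satisfied with strict inequalities (with all $\gamma_k=0$ in the coherent case). Then a regular investor rationalizes the data.*

**Proof:** Let $T$ exceed all payoffs, and let $\varphi$ be a smooth probability density with compact support. The functions

$$U_n(t)=\int U\big(\min(te^{s/n},T)\big)\varphi(s)\,ds+\frac{\sqrt t}{n}$$

are regular and converge to $U$ on $(0,T)$. Along a subsequence, their derivatives at the payoffs converge to supergradients of $U$. Hence (2) holds for some $U_n$. $\square$

**Lemma 4.2** (a) *Let $S=2$, $d^k:=u^k_1-u^k_2$ and $r^k:=Q^k_1/Q^k_2$. Then* (2) *is solvable if and only if*

$$(d^k-d^l)(r^k-r^l)\le0\qquad\text{for all }k\neq l.\tag{3}$$

*In this case there is a solution with $|\gamma_k-\gamma_l|\le\max_j|d^j|$ for which every inequality in* (2) *has slack at least $\frac12\min_{k\ne l}|d^k-d^l|\,|Q^k_1-Q^l_1|$.*

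(b) *Let $S=3$, and let* (2) *hold with all $\gamma_k=0$. Suppose that observations $k$ and $l$ both satisfy $x_a<x_b<x_c$, and put $\hat\tau:=(u_b-u_a)/(u_c-u_a)$. If $\hat\tau^k>\hat\tau^l$, then*

$$Q^k_a\ge Q^l_a,\qquad Q^k_b\le Q^l_b,\qquad Q^k_c\ge Q^l_c.$$

**Proof:** (a) Adding the inequalities for $(k,l)$ and $(l,k)$ gives (3). Conversely, number the observations so that $d^k$ is nondecreasing and $Q^k_1$ is nonincreasing. Set

$$\gamma_{k+1}-\gamma_k=\tfrac12(Q^k_1-Q^{k+1}_1)(d^k+d^{k+1}).$$

The lines $L_k(d)=Q^k_1d+\gamma_k$ satisfy

$$L_{k+1}(d)-L_k(d)=(Q^k_1-Q^{k+1}_1)\big(\tfrac12(d^k+d^{k+1})-d\big).$$

Summing these identities proves the assertions.

(b) For $\Delta=Q^k-Q^l$ we have $\Delta_b\hat\tau^k+\Delta_c\le0\le\Delta_b\hat\tau^l+\Delta_c$. Hence $\Delta_b\le0$, $\Delta_c\ge-\Delta_b\hat\tau^l\ge0$, and $\Delta_a=-\Delta_b-\Delta_c\ge-\Delta_b(1-\hat\tau^k)\ge0$. $\square$

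We next bring polynomial inequalities into a convenient form. A *normal system* has positive unknowns $\xi_0,\dots,\xi_N$ and $R\ge1$ constraints of the following types:

$$c\,\xi_i/\xi_j\le c'\,\xi_k/\xi_l,\qquad i>j,\ k>l,\tag{M}$$

$$\theta\xi_i+(1-\theta)\xi_j\le\xi_k,\tag{A$_\le$}$$

$$\theta\xi_i+(1-\theta)\xi_j\ge\xi_k.\tag{A$_\ge$}$$

Here $c,c'>0$ and $0<\theta<1$. In the last two types, called *averages*, $\xi_k$ is the *output*. Different averages must have different outputs. The *pattern* of a system is its list of types and indices. A solution is *strict* if all inequalities are strict. It is *$\delta$-tight* if it lies in $[1,1+\delta/2]^{N+1}$ and all averages hold with equality.

**Lemma 4.3** *Let $\mathcal F$ be a finite nonempty family of polynomials of degree at most $D\geq1$ in $(a,w)\in\mathbb R^n\times\mathbb R^{n'}$. For $0<\delta\le1$ put $\varepsilon=\delta/(4D)$. There are normal systems $\Sigma(\delta,a)$, $a\in[0,1]^n$, with the following properties.*

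(a) *The pattern depends on neither $\delta$ nor $a$, and the weights $\theta$ do not depend on $a$. Each coefficient $c,c'$ lies in $[1,1+\delta]$ and is either independent of $a$ or equal to some $1+\varepsilon a_h$.*

(b) *If $\Sigma(\delta,a)$ is solvable, some $w\in\mathbb R^{n'}$ satisfies $f(a,w)\ge0$ for all $f\in\mathcal F$.*

(c) *If some $w\in[0,1]^{n'}$ satisfies these inequalities, then $\Sigma(\delta,a)$ has a $\delta$-tight solution. If $w$ satisfies them strictly, this solution is a limit of strict solutions.*

*For rational input and fixed $D$, the construction takes polynomial time.*

**Proof:** Put $\alpha_h=1+\varepsilon a_h$ and $\eta_h=1+\varepsilon w_h$. Expand $f\in\mathcal F$ as $\sum_\mu f_\mu\mu$ over all monomials $\mu$ of degree at most $D$ in $(\alpha,\eta)$. Write $f_\mu$ as the difference of the two numbers $C+\max(\pm f_\mu,0)$, where $C>0$. This gives

$$f=s^+F^+-s^-F^-,$$

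where $s^\pm>0$ and $F^\pm$ are convex combinations of all these monomials with positive weights. We take $C=1+\delta^{-1}\sum_\mu|f_\mu|$, so that $s^+$ and $s^-$ differ by a factor of at most $1+\delta$.

Let $\xi_0$ be a dummy unknown, let $\xi_1$ serve as unit, and let $\xi_{1+h}/\xi_1$ represent $\eta_h$. Starting from $1$, we can evaluate $F^+$ by multiplications by some $\eta_h$, multiplications by some $\alpha_h$, and proper convex combinations of two earlier results. For each step we introduce a new unknown $\xi_k$, with the next free index, and the corresponding constraint

$$\xi_k/\xi_i\le\xi_{1+h}/\xi_1,\qquad \xi_k/\xi_0\le\alpha_h\,\xi_i/\xi_0,\qquad\text{or}\qquad\xi_k\le\theta\xi_i+(1-\theta)\xi_j.$$

We treat $F^-$ in the same way, with new unknowns and reversed inequalities. If $k^\pm$ are the two final indices, we add the constraint $s^-\xi_{k^-}/\xi_0\le s^+\xi_{k^+}/\xi_0$, divided by $\min(s^+,s^-)$. Doing this for all $f\in\mathcal F$ defines $\Sigma(\delta,a)$, and (a) holds.

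By induction, every solution satisfies $\xi_{k^+}/\xi_1\le F^+$ and $\xi_{k^-}/\xi_1\ge F^-$ at $\eta_h=\xi_{1+h}/\xi_1$. This proves (b).

For (c), take $\xi_0=\xi_1=1$ and perform every step exactly. All values lie between $1$ and $(1+\varepsilon)^D\le1+\delta/2$. If all $f(a,w)$ are positive, the final constraints are strict. They remain so when each step is performed with a sufficiently small error in the permitted direction. $\square$

The main step is to realize normal systems by portfolios.

**Proposition 4.4** *Consider* (V) *or* (C). *To every pattern one can assign a rational $\delta\in(0,1]$, and to every normal system with this pattern and with coefficients $c,c'\in[1,1+\delta]$ a data set, such that the following hold.*

(a) *If the data set is rationalizable, the system is solvable.*

(b) *If the system has a $\delta$-tight solution, the data set is rationalizable. If this solution is a limit of strict solutions, the investor can be chosen regular.*

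(c) *The payoffs do not depend on the coefficients $c,c'$. Each price is independent of them or a constant multiple of one of them.*

*For rational input, both assignments take polynomial time.*

It suffices to treat $S=2$ in case (V) and $S=3$ in case (C). Indeed, we may replace the last state by several copies with the same payoff and divide its price equally among them. A solution of (2) carries over to the new data. Conversely, an investor for the new data can be restricted to payoffs that are constant on the copies.

Both constructions use a concave, strictly increasing, piecewise linear reference function $U_0$. We specify an observation by *levels* $y_s$ and positive *weights* $q_s$, meaning that

$$x_s=U_0^{-1}(y_s),\qquad p_s=q_s\,U_0'(x_s).$$

Derivatives are taken from the right. For a utility function $U$ with supergradients $m_s$, put $G=U\circ U_0^{-1}$ and $g_s=m_s/U_0'(x_s)$. Then

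$$u_s=G(y_s),\qquad Q\ \text{is proportional to}\ (q_s/g_s)_s.$$

The levels at which $U_0$ has a kink divide its range into open *cells*. On each cell, $G$ is concave, and $g_s$ is a supergradient of $G$ if $y_s$ lies in the cell. We write $g(y_s)$ for $g_s$ when the observation is clear.

**Proof of Proposition 4.4 in case (V):** Put

$$P=1000R,\qquad L=N+6R+2,\qquad\delta=\frac1{8LP},\qquad\beta=1+\delta.$$

Let $U_0(0+)=0$, and let $U_0$ have slope $\beta^{-n}$ where its value lies in the cell $(nP,(n+1)P)$, $n\ge0$. Note that $\beta^{4L}<2$.

The unknown $\xi_i$ is assigned the cell with $n=i+1$. The $\nu$-th constraint is assigned the kinks

$$W=(N+1+2\nu)P,\qquad W'=(N+1+2R+4\nu)P,$$

together with the four adjacent cells. All assigned cells are distinct and lie in $(P,LP)$.

For $y<z$, let $\langle y,z;\pi\rangle$ be the observation with levels $(z,y)$ and weights $(\pi,1)$. In the notation of Lemma 4.2,

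$$d=G[y,z]:=G(z)-G(y),\qquad r=\pi\,g(y)/g(z).$$

*The data.* The observations come in pairs. Each pair has a factor $\varpi$, which is fixed below.

Let $J=[z,z+\lambda]$ with $0<\lambda\le1$. The *link* $(J,i,\ge)$ is the pair

$$\langle y,z;100\varpi\rangle,\qquad\langle y+\lambda,z+\lambda;\varpi\rangle,$$

where $y$ is an integer and $[y,y+1]$ lies in the open left half of the cell of $\xi_i$. For the link $(J,i,\le)$ we use the right half and interchange $100\varpi$ and $\varpi$. In either case, the first value of $d$ minus the second equals $G[y,y+\lambda]-G[J]$. The *length* of the link is $z-y$.

A constraint (A$_\le$) is represented by the three links

$$([W-\theta,W],i,\ge),\qquad([W,W+1-\theta],j,\ge),\qquad([W-\theta,W+1-\theta],k,\le).$$

For (A$_\ge$) the three signs are reversed. A constraint (M) is represented by the four links

$$([W-2,W-1],i,\ge),\qquad([W+1,W+2],k,\le),$$

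$$([W'-2,W'-1],l,\ge),\qquad([W'+1,W'+2],j,\le),$$

and by the following pair, whose length we define as $W'-W$:

$$\langle W-2,W'+2;10c\varpi\rangle,\qquad\langle W+2,W'-2;10c'\varpi\rangle.\tag{4}$$

The lengths of the pairs (4) are distinct multiples of $P$. We choose the integers $y$ of the links successively, so that any two lengths differ by at least $20$. This is possible because each choice has $500R-2$ candidates, of which at most $200R$ are excluded.

Number the pairs $h=1,2,\dots$ by increasing length, and append the pair

$$\langle P/2,(3L+\tfrac34)P;\varpi\rangle,\qquad\langle(L+\tfrac12)P,(3L+\tfrac12)P;2\varpi\rangle.\tag{5}$$

The $h$-th pair receives the factor $\varpi=10^{-3h}$. Property (c) and the bound on the running time are clear.

*Proof of* (a). Assume (2), and hence (3). In (5), the first observation has the larger $d$, so its $r$ is not larger. The two upper levels lie in one cell, and it follows that $g(P/2)\le2g((L+\frac12)P)$. By concavity of $U$, its supergradients at levels in $(P,LP)$ differ by a factor of at most $4$. The corresponding values of $g$ differ by a factor of at most $8$.

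Since $100>8^2$, the observation with weight $100\varpi$ in a link has the strictly larger $r$. Its $d$ is therefore not larger. Define $\xi_i$ as the derivative of $G$ at the midpoint of its cell. By concavity of $G$ on that cell,

$$(J,i,\ge)\ \text{forces}\ G[J]\ge|J|\,\xi_i,\qquad(J,i,\le)\ \text{forces}\ G[J]\le|J|\,\xi_i.$$

The averages now follow from the additivity of $G[\,\cdot\,]$.

In (4), the first observation has the larger $d$. Together with the four links and concavity on the four cells, this gives

$$c\,\frac{\xi_i}{\xi_j}\le c\,\frac{g(W-2)}{g(W'+2)}\le c'\,\frac{g(W+2)}{g(W'-2)}\le c'\,\frac{\xi_k}{\xi_l}.$$

*Proof of* (b). Take the $\delta$-tight solution, or a strict solution close to it. After multiplication by a constant, it lies in $(1,\beta)^{N+1}$.

Let $G$ be continuous, and affine on each cell. Its slope is $\xi_i$ on the cell of $\xi_i$. For an average, its slopes to the left and right of $W$ are $\xi_i$ and $\xi_j$. For (M), they are $\xi_i,\xi_k$ at $W$ and $\xi_l,\xi_j$ at $W'$. All other slopes are $1$. Then $U=G\circ U_0$ is concave, and every choice of supergradients gives $1\le g\le\beta^2$.

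For each observation $\langle y,z;\pi\rangle$ we have

$$|d-(z-y)|\le4LP\delta=\tfrac12,\qquad\beta^{-2}\varpi\le r\le100\beta^2\varpi<1.$$

Hence (3) holds strictly between different pairs. It also holds strictly within (5). Within the links and the pairs (4), it follows from the choice of slopes and from the constraints. Lemma 4.2 and Proposition 2.2 show that the data are rationalizable.

Suppose that the solution is strict. Slightly raise the slope of each cell adjacent to a point $W$ or $W'$ if it contains the interior of the interval $J$ of a link with sign $\ge$. Slightly lower it if that sign is $\le$. These links now satisfy (3) strictly. The third link of each average and the pairs (4) already did, and still do. Lemma 4.1 applies. $\square$

In the coherent case the numbers $\gamma_k$ are no longer available. We obtain averages from the convexity of the set of priors instead.

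**Proof of Proposition 4.4 in case (C):** All observations will have levels $y_1<y_2<y_3$. We call $\tau=(y_2-y_1)/(y_3-y_1)$ their *ratio*, and write $\hat\tau$ for the same expression in the $G(y_s)$. With $Q\langle\tau\rangle:=\tau Q_2+Q_3$, condition (2) reads

$$Q^k\langle\hat\tau^k\rangle\le Q^l\langle\hat\tau^k\rangle\qquad\text{for all }k\ne l.\tag{6}$$

The weights will lie near the curve of probability vectors

$$q(\tau)=\tfrac1{10}\big(4+2\tau-\tau^2,\ 3-2\tau,\ 3+\tau^2\big),\qquad0\le\tau\le1.$$

It satisfies

$$e(\tau):=q(\tau)\langle\tau\rangle\in[0.3,0.5],\qquad q(\tau')\langle\tau\rangle=e(\tau)+\tfrac1{10}(\tau-\tau')^2.\tag{7}$$

*The levels.* The unknown $\xi_i$ has a left level $5i+1$ and a right level $5i+3$. Write (M) as $c\,\xi_i\xi_l\le c'\xi_k\xi_j$. In each constraint, an occurrence of an unknown on the smaller side is represented by its right level. An occurrence on the larger side is represented by its left level.

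Let $T=100(N+1)$. For the $\nu$-th constraint choose rationals $\tau_\nu^-<\tau_\nu<\tau_\nu^+$ in

$$(0.1,0.2)\ \text{ for (A}_\le),\qquad(0.6,0.7)\ \text{ for (A}_\ge),\qquad\big(1-\tfrac1{10T},1\big)\ \text{ for (M)}.$$

We require that all three be strictly closer to $\tau_\nu$ than to any other $\tau_\mu$.

A constraint (M) has two observations, marked $-$ and $+$, with ratios $\tau_\nu^\mp$ in this order, that is, $\tau_\nu^-$ for the first and $\tau_\nu^+$ for the second. Their levels $(y_2,y_3)$ represent $(\xi_j,\xi_i)$ and $(\xi_l,\xi_k)$, respectively. This determines the lower levels, which are less than $-29T$. By avoiding at most $2R$ values in each choice of $\tau_\nu^\pm$, we make all these lower levels distinct.

An average has three observations, marked $-$, $+$ and $o$, with ratios $\tau_\nu^-,\tau_\nu^+,\tau_\nu$. Their middle levels represent $\xi_i,\xi_j,\xi_k$, and $y_3-y_1$ equals $T,T,20T$, respectively. Then

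$$-20T<y_1^o<y_1^\pm<0,\qquad T/10<y_3^\pm<y_3^o.\tag{8}$$

Multiply all levels by a common positive integer so that they become multiples of $10$. This does not change the ratios. The *site* of $\xi_i$ is the interval between its two levels, extended by $1$ at each end. The site of a constraint (M) is $[y_1^+-1,y_1^++1]$. Each site has two adjacent *flanks* of length $1$. The kinks of $U_0$ will be at the endpoints of the sites and flanks. Thus the lower levels in (8) lie in one cell, and so do the upper levels.

Choose an integer $B$ that exceeds the number of kinks, the absolute values of all levels and kinks, and the reciprocals of the positive numbers

$$|\tau_\nu^\pm-\tau_\nu|\qquad\text{and}\qquad|\tau-\tau_\mu|-|\tau-\tau_\nu|,\quad\tau\in\{\tau_\nu^-,\tau_\nu,\tau_\nu^+\},\ \mu\ne\nu.$$

All these choices depend only on the pattern and can be made with polynomially many bits. Below, the constants in $O(\cdot)$ are absolute, and $B$ is also taken larger than a suitable absolute constant. Put

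$$\beta=1+B^{-3},\qquad\sigma=B^{-5},\qquad\delta=B^{-12}.$$

Let $U_0(0+)=-6B^3$. The slope of $U_0$ starts at $1$ and is divided by $\beta$ at each kink. In total it changes by a factor $1+O(B^{-2})$.

*The weights.* For the $\nu$-th constraint write $q=q(\tau_\nu)$ and $e=e(\tau_\nu)$. The two observations of (M) have weights $(q_1,q_2,cq_3)$ and $(q_1,q_2,c'q_3)$. For an average we put $h=(1-e,0,e)$ and use

$$q^-=q-(1-\theta)\sigma h,\qquad q^+=q+\theta\sigma h,\qquad q^o=q=\theta q^-+(1-\theta)q^+.$$

Finally, we add two observations with levels

$$(-5B^3,\,-3B^3,\,2B)\qquad\text{and}\qquad(-5B^3,\,-3B^3+1,\,-2B).\tag{9}$$

Their ratios are $\frac25+O(B^{-2})$ and differ by at least $B^{-2}/4$. Each receives the weights $q(\tau)$ of its own ratio. Property (c) and the bound on the running time are again clear.

*Proof of* (a). Assume (6). Since $G$ is increasing, the second observation in (9) has the larger $\hat\tau$. By Lemma 4.2(b), its quotient $Q_3/Q_2$ is at least that of the first. Hence

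$$\frac{g(-3B^3)}{g(2B)}\le\big(1+O(B^{-2})\big)\frac{g(-3B^3+1)}{g(-2B)}.$$

The two middle levels lie in one cell, so $g(-2B)\le(1+O(B^{-2}))\,g(2B)$. We may multiply $U$ by a positive constant. By concavity of $U$, we can then assume that all values of $g$ and all difference quotients of $G$ on $[-B,B]$ are $1+O(B^{-2})$. In particular, $\hat\tau=\tau+O(B^{-2})$ for the observations of all constraints.

Put $\omega_s=1/g_s$, and let $\xi_i$ be the value of $1/G'$ at the midpoint of its site. Then $\omega\le\xi_i$ at the left level of $\xi_i$, and $\omega\ge\xi_i$ at its right level.

For (M) we have $\hat\tau^-<\hat\tau^+$. Lemma 4.2(b) gives $c\,\omega_3^-/\omega_2^-\le c'\omega_3^+/\omega_2^+$. By our choice of left and right levels, this implies (M).

For an average, put $v=u^o-(Q^o\cdot u^o)\mathbf 1$. Then $v_1<0<v_3$. The sign of $v_2$ is that of

$$\hat\tau^o-Q^o\langle\hat\tau^o\rangle=\tau_\nu-e+O(B^{-2}).$$

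By (7), it is negative for (A$_\le$) and positive for (A$_\ge$). Condition (2) gives

$$\sum_sq_s\omega^o_sv_s=0\le\sum_sq^\pm_s\omega^\pm_sv_s.$$

By (8), we have $\omega_s^\pm v_s\le\omega_s^ov_s$ for $s=1,3$. Averaging the two inequalities with weights $\theta$ and $1-\theta$ therefore yields

$$\big(\theta\omega_2^-+(1-\theta)\omega_2^+-\omega_2^o\big)v_2\ge0.$$

The choice of left and right levels now gives the required average.

*Proof of* (b). Let $\xi$ be the $\delta$-tight solution, or a strict solution sufficiently close to it. In either case $|\xi_i-1|\le\delta$. We construct a continuous $G$ that is affine on each site and each flank and equals the identity elsewhere. On the site of $\xi_i$ its slope is $1/\xi_i$. On the site of a constraint (M) its slope is a number $1/\zeta$ to be chosen. Except on the sites of outputs, $G$ fixes the midpoint of each site.

For (M), the vectors $Q^-$ and $Q^+$ are proportional to

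$$(q_1,\ q_2\xi_j,\ cq_3\xi_i)\qquad\text{and}\qquad(q_1\zeta,\ q_2\xi_l,\ c'q_3\xi_k).$$

We choose $\zeta$ so that $Q^-\langle\tau_\nu\rangle=Q^+\langle\tau_\nu\rangle$. Since $q_1\ge0.4$ and $e\ge0.3$, this gives $\zeta=1+O(\delta)$. The constraint says that $Q_3^-/Q_2^-\le Q_3^+/Q_2^+$. It follows that

$$Q_2^+\le Q_2^-,\qquad(Q^+-Q^-)\langle\tau\rangle=(Q_2^+-Q_2^-)(\tau-\tau_\nu),\tag{10}$$

and the inequality is strict if the constraint is.

For an average, $Q^-,Q^+,Q^o$ are proportional to

$$z^-=(q_1^-,q_2\xi_i,q_3^-),\qquad z^+=(q_1^+,q_2\xi_j,q_3^+),\qquad z^o=(q_1,q_2\xi_k,q_3).$$

Both $q$ and $h$ are probability vectors with value $e$ at $\tau_\nu$. Hence

$$(Q^+-Q^-)\langle\tau_\nu\rangle=O(\delta),\qquad Q_2^--Q_2^+=q_2\sigma+O(\sigma^2+\delta)\ge\sigma/20.$$

There is thus a unique $\tau^*=\tau_\nu+O(B^{-7})$ at which $Q^-$ and $Q^+$ have a common value $e^*$. We choose the height of $G$ on the site of the output so that $\hat\tau^o=\tau^*$. These choices are compatible, because outputs are distinct and the vectors $Q$ depend only on slopes.

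This defines $G$. It differs from the identity by $O(B^{-6})$, and all its slopes are $1+O(B^{-6})$. Since $\beta=1+B^{-3}$, the function $U=G\circ U_0$ is concave and strictly increasing. It is differentiable at all payoffs, and $\hat\tau=\tau+O(B^{-6})$ for all observations.

It remains to check (6). Group the observations by constraints, and let each observation in (9) form its own group. Every $Q$ is within $O(B^{-5})$ of the point $q(\cdot)$ assigned to its group. By (7), inequality (6) holds between different groups with slack at least $B^{-4}/160-O(B^{-5})>0$.

Within a constraint (M), it follows from (10), because $\hat\tau^-<\tau_\nu<\hat\tau^+$.

Within an average, the vectors $z^o$ and $\theta z^-+(1-\theta)z^+$ differ only in the second coordinate. Therefore $Q^o\langle\tau^*\rangle-e^*$ has the sign of

$$\big(\xi_k-\theta\xi_i-(1-\theta)\xi_j\big)(\tau^*-e^*).$$

This is nonpositive, and negative if the constraint is strict. So (6) holds at $\hat\tau^o$. Next, $\hat\tau^-<\tau^*<\hat\tau^+$ implies

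$$Q^-\langle\hat\tau^-\rangle<Q^+\langle\hat\tau^-\rangle,\qquad Q^+\langle\hat\tau^+\rangle<Q^-\langle\hat\tau^+\rangle.$$

For the tight solution, $Q^o$ is a proper convex combination of $Q^-$ and $Q^+$. Both strict inequalities then hold with $Q^o$ on the right as well. By continuity, they persist for nearby $\xi$.

Thus (6) holds, and it holds strictly when $\xi$ is strict. Proposition 2.2 and Lemma 4.1 complete the proof. $\square$

**Proof of Theorem 2.3:** Numbers $u^k_s$ and $m^k_s>0$ are values and supergradients of a concave, strictly increasing function if and only if

$$u^l_t\le u^k_s+m^k_s(x^l_t-x^k_s)\qquad\text{for all }k,l,s,t.$$

For sufficiency, take the minimum of the affine functions on the right. For a regular $U$, the inequalities must be strict at distinct payoffs, and the slopes must agree at equal payoffs. These conditions also suffice: one can choose a continuous, strictly decreasing $U'$ with the prescribed values, the prescribed integrals between consecutive payoffs, and the required limits. Together with (2), this shows that both problems belong to $\exists\mathbb R$.

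For hardness we use two published results. By [1], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution in $[\frac12,2]^n$. After rescaling and summing squares, the question is whether an integer polynomial $f\ge0$ of degree at most $4$ vanishes somewhere on $[0,1]^n$. We may assume $n\ge2$. Let $H\ge6n$ bound the absolute values of its coefficients. By [16, Theorem 1.1], the minimum of $f$ on the cube is either zero or at least $(16H4^n)^{-n8^n}$.

Choose an integer $J$ of polynomial magnitude such that $2^{-2^J}$ is below this bound. Consider the inequalities

$$y\in[0,1]^n,\quad z\in[0,1]^{J+1},\quad z_0\le\tfrac12,\quad z_{j+1}\le z_j^2\ \ (j<J),\quad f(y)\le z_J.$$

If $f$ has no zero on the cube, they have no solution. If it has one, they can all be satisfied strictly: first choose positive $z_j$, and then an interior point $y$ near the zero.

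Apply Lemma 4.3 without parameters $a$, using the $\delta$ that Proposition 4.4 assigns to the resulting pattern. We obtain in polynomial time a data set that is rationalized by a regular investor if $f$ has a zero on the cube, and by no investor otherwise. $\square$

**Proof of Theorem 2.4:** By the finiteness theorem [5, Theorem 2.7.2], a closed semialgebraic set can be written as

$$E=\bigcup_i\bigcap_j\{f_{ij}\ge0\}$$

with finitely many polynomials $f_{ij}$. We may assume that they are nonzero and bounded by $\frac14$ in absolute value on $[0,1]^n$. Consider the inequalities

$$0\le y_i\le1,\quad0\le z_i\le1,\quad z_i-\tfrac12\le f_{ij}(a),\quad\sum_iy_i\ge\tfrac12,\quad\sum_iy_i\big(z_i-\tfrac12\big)\ge0.$$

Every solution has $z_i\ge\frac12$ for some $i$, so that $a\in E$. Conversely, suppose that $a$ lies in the member of the union with index $i_0$. Then we can take $z_i=\frac12+\min_jf_{ij}(a)$ for all $i$, and let $y$ be the $i_0$-th unit vector. If no $f_{ij}$ vanishes at $a$, a small perturbation makes all inequalities strict. This excludes only a Lebesgue null set of points $a$. Lemma 4.3 and Proposition 4.4 now give all assertions. $\square$

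**Proof of Corollary 2.5:** Take $E=\{a\in[0,1]^2:a_1+a_2\ge1\}$. The log prices of $\mathcal D(a)$ are affine functions of $t_h=\log(1+\varepsilon a_h)$. On the square $[0,\log(1+\varepsilon)]^2$, the data are rationalizable exactly when $e^{t_1}+e^{t_2}\ge2+\varepsilon$. This set is neither convex nor a finite union of polyhedra. $\square$

**Proof of Theorem 2.6:** We may assume that each clause has three distinct literals. Give each variable and each clause two *blocks*. If there are $n$ blocks, identify the $i$-th with the integer $b_i=i+2ni^2$. The positive differences $b_i-b_j$ are distinct: such a difference determines $i-j$ by reduction modulo $2n$, and then $i+j$. Put $b^*=b_n$, choose an integer $M>\max(\Lambda^4,100b^*)$, and write

$$(b,t):=M^{22b+t}.$$

Logarithms are taken to base $M$.

*The two-state data.* For blocks $b<b'$, let $\langle t,t';j\rangle$ denote the following observation. It pays $(b,t)$ in the *bad* state, which has price $1$. It pays $(b',t')$ in the *good* state, which has price $M^{-100(b'-b)+j}$. The good state is state $1$, unless we call the observation *mirrored*. In this proof, we write

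$$d=u_{\rm good}-u_{\rm bad},\qquad r=\frac{Q_{\rm good}}{Q_{\rm bad}}=\frac{p_{\rm good}\,m_{\rm bad}}{p_{\rm bad}\,m_{\rm good}}.$$

The two blocks of each variable and of each clause are joined by a *switch*. It consists of

$$A=\langle1,2;11\rangle,\quad A'=\langle8,7;0\rangle,\quad\text{and the mirrored}\quad C=\langle2,1;0\rangle,\quad C'=\langle7,8;11\rangle.$$

Each block of a variable carries one *segment* $[1,8]$. The two segments are labeled by the variable and its negation. Each block of a clause $\ell_1\vee\ell_2\vee\ell_3$ carries the two segments $[1,5]$ and $[4,8]$. Their labels are $\ell_1,\ell_2$ in one block and $\ell_1,\ell_3$ in the other.

Every clause segment is joined by a *conflict* to the variable segment with the opposite label. If these segments are $[s,t]$ in block $b$ and $[s',t']$ in block $b'>b$, the conflict consists of the *outer* observation $\langle s,t';0\rangle$ and the *inner* observation $\langle t,s';13\rangle$.

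Different switches and conflicts join different pairs of blocks, so they have different values of $b'-b$.

*The three-state data.* Number the observations $k=1,\dots,K$ so that $A$ precedes $C$ and $C'$ precedes $A'$ in each switch, and the outer observation precedes the inner one in each conflict. Put

$$\Gamma=M^{200b^*},\qquad H=10\Gamma^3,\qquad t_0=(b^*+1,0),\qquad z_k=(1+H)\,t_0M^k\quad(k\ge0).$$

To observation $k$, add a third state with payoff $z_k$ and price $(H\Gamma)^{-2k}/z_K$. Both data sets are computable in polynomial time.

*Proof of* (b). Suppose that a $\Lambda$-close data set is rationalizable. The logarithm of each payoff has changed by less than $\frac14$. The price factor in a quotient $r^k/r^l$ has changed by a factor of less than $M$.

Define the *score* of an observation as $d$ if $S=2$, and as $d/(u_3-u_{\rm bad})$ if $S=3$. By Lemma 4.2, of two observations with the same good state, the one with the strictly larger score does not have the larger $r$. The score increases strictly when the good payoff rises and the other payoffs fall. Hence $A$ scores more than $C$, $C'$ scores more than $A'$, and each outer observation scores more than the corresponding inner one.

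For a segment $[s,t]$ in block $b$, define its *drop* by

$$\kappa_b[s,t]=\log\frac{U'\big((b,s+\frac12)\big)}{U'\big((b,t-\frac12)\big)}\ge0.$$

We use the same notation for $[1,8]$ in clause blocks, so that $\kappa_b[1,8]=\kappa_b[1,5]+\kappa_b[4,8]$. The logarithm of the supergradient falls by at least $\kappa_b[s,t]$ between the perturbed payoffs at $s$ and $t$. Between those at $2$ and $7$, it falls by at most $\kappa_b[1,8]$.

In a switch, either $A$ scores more than $A'$, or $C'$ scores more than $C$. In the first case,

$$0\ge\log(r^A/r^{A'})\ge11-1-\kappa_{b'}[1,8].$$

The second case gives the same inequality for $b$. So one block of each switch has $\kappa[1,8]\ge10$. In a conflict, $r^{\rm outer}\le r^{\rm inner}$ shows that the two drops add up to at most $13+1=14$.

For each variable, declare true one literal whose segment has drop at least $10$. Each clause has a segment with drop at least $5$. Its label cannot be false, since $5+10>14$. The formula is therefore satisfiable.

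*Proof of* (a) *for $S=2$.* Fix a satisfying assignment. In each switch, select one segment with a true label. For every integer $b\ge0$, put $\vartheta_b=3$ if $b$ is a block with a selected segment $[1,5]$ or $[1,8]$. Put $\vartheta_b=6$ if it has a selected segment $[4,8]$, and $\vartheta_b=9$ otherwise. Let $U(0+)=0$, let $U'=M^{-10}$ on $(0,1)$, and let

$$U'=\begin{cases}M^{-22b-10}&\text{between }(b,0)\text{ and }(b,\vartheta_b),\\ M^{-22b-22}&\text{between }(b,\vartheta_b)\text{ and }(b+1,0).\end{cases}$$

This function is concave, strictly increasing, and differentiable at all payoffs. For $0\le t\le8$, its value at $(b,t)$ differs from $b$ by at most $(b+2)/M$. Thus every observation satisfies

$$|d-(b'-b)|<\tfrac1{10},\qquad-12\le\log r+78(b'-b)\le25.$$

In particular, $d>0$ and $r<1$. It follows that (3) holds strictly between mirrored and unmirrored observations, and between different switches or conflicts.

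In a conflict, at most one segment is selected. Hence $\log(r^{\rm outer}/r^{\rm inner})\le-13+12<0$, as required.

In a switch, suppose that the selected segment lies in $b'$; the other case is symmetric. The increase of $U$ from $(b',1)$ to $(b',8)$ is at most $2M^{-4}$. Its increase from $(b,2)$ to $(b,7)$ is at least $M^{-3}/2$. Therefore

$$d^A>d^{A'},\quad\log(r^A/r^{A'})=-1,\qquad d^{C'}<d^C,\quad\log(r^{C'}/r^C)=23.$$

So (3) holds strictly throughout, and Lemmas 4.2 and 4.1 apply.

*Proof of* (a) *for $S=3$.* We convert the penalties just obtained into probabilities of the third state. In the two-state solution, the numbers $u^k_1-u^k_2$ differ pairwise by at least $M^{-22}$. The numbers $Q^k_1$ differ pairwise by at least $M^{-90b^*}$, since their odds are distinct powers of $M$ with exponents of absolute value at most $90b^*$. By Lemma 4.2(a), condition (2) holds with slack at least $1/\Gamma$ and with $1\le\gamma_k\le\Gamma$. Also $0\le U\le\Gamma$ on $(0,t_0]$. The number $\lambda_k=Q^k_sm^k_s/p^k_s$, which does not depend on $s\in\{1,2\}$, lies in $[1/\Gamma,\Gamma]$.

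Put

$$e_k=\frac{\gamma_k}H,\qquad\widetilde Q^k=\big((1-e_k)Q^k,\ e_k\big),\qquad m^k_3=p^k_3\,\frac{(1-e_k)\lambda_k}{e_k}.$$

The last fraction lies between $(H\Gamma)^{-1}$ and $H\Gamma$. Hence $1/z_K\ge m^1_3\ge\dots\ge m^K_3>0$.

The slope of $U$ just before $t_0$ is $1/t_0$. We redefine $U$ beyond $t_0$. Keep the slope $1/t_0$ up to $z_0$, and then use the slope $m^k_3$ up to $2z_k$, successively for $k=1,\dots,K$. Continue with the last slope thereafter.

The new $U$ is concave, strictly increasing, and differentiable at all payoffs. Its probability vectors are the $\widetilde Q^k$, and $H\le U(z_k)\le H+\Gamma+1$. For $\widetilde u^k=(u^k,U(z_k))$ we obtain

$$\big|\widetilde Q^l\cdot\widetilde u^k-(Q^l\cdot u^k+\gamma_l)\big|=e_l\,\big|U(z_k)-H-Q^l\cdot u^k\big|\le\frac{2\Gamma^2}H=\frac1{5\Gamma}.$$

It follows that $\widetilde Q^k\cdot\widetilde u^k<\widetilde Q^l\cdot\widetilde u^k$ for all $k\ne l$. Lemma 4.1 provides a regular coherent investor. $\square$
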